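# View-Conditioned Causes from Tree-Like Databases: Delete-Propagation, Double-Exponential Lower Bounds, and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** View-conditioned causality explains one query answer under the condition that all other answers are kept. Bertossi and Salimi connected it with side-effect-free deletion from a view, and showed that it is NP-hard in data. We determine how much a bound $k$ on the tree-width of the database can help. For self-join-free conjunctive queries, with all tuples endogenous, a syntactic test separates two cases. In the first, the existence of a cause can be decided, and the view side effect minimized, in time $2^{k^{O(1)}}n^{O(1)}$. In the second, under the Exponential Time Hypothesis, existence requires a factor $2^{2^{\Omega(k)}}$, although the problem is in NP. Minimization is then W[1]-hard and, under the same hypothesis, requires time $n^{2^{\Omega(k)}}$. Both lower bounds hold, and are tight, for a chain join of three binary relations.

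## 1. Introduction

An unexpected query answer raises two questions: which tuples are to blame for it, and how it can be removed. The first is the subject of *query-answer causality* [15], and the second is the *delete-propagation* problem [3]. Often the other answers are known to be correct, and deletions that destroy them should not count. This leads to *view-conditioned causality* (vc-causality) [16], and to deletions without *view side effects*.

Bertossi and Salimi [2] established mutual reductions between these two notions, and obtained NP-hardness results for vc-causality. They also reduced vc-causality to ordinary causality under a tuple-generating dependency (tgd). For ordinary causality with guarded Datalog queries, they proposed *tree-width* as a way around intractability. In this work we ask how far that remedy extends to vc-causality, and whether their reduction can be made to preserve it.

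Without restrictions on the data, self-join-free conjunctive queries are well understood. Kimelfeld, Vondrák and Williams [12] proved that side effects can be minimized in polynomial time if the query has *head domination*. Otherwise, the existence of a side-effect-free deletion is NP-complete. This was extended to functional dependencies in [11], and [14] gives a recent account of the area. These results do not distinguish among the NP-complete queries, and we know of no earlier classification in terms of the tree-width of the data.

Double-exponential dependence on tree-width was long associated with problems beyond NP. The first natural examples within NP were found by Foucaud et al. [9], and further individual problems followed, e.g. [18]. We find this behavior in an ordinary three-way join, and characterize the self-join-free queries that have it.

Our results concern a fixed self-join-free conjunctive query, and instances with $n$ tuples and tree-width at most $k$. Unless we say otherwise, all tuples are endogenous, i.e. may be deleted. ETH is the Exponential Time Hypothesis.

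1. We simplify each query to a *reduct*, and identify a pattern of variables called an *opposed pair*. If the reduct has no opposed pair, the existence of a vc-cause and the minimum side effect can be determined in time $2^{k^{O(1)}}n^{O(1)}$.

2. If the reduct has an opposed pair, existence is NP-hard already at tree-width $O(\log n)$. Under ETH, it cannot be decided in time $2^{2^{o(k)}}n^{O(1)}$.

3. For the same queries, minimizing the side effect is W[1]-hard in $k$. Under ETH, it cannot be done in time $f(k)\,n^{2^{o(k)}}$ for any computable $f$.

4. We give algorithms that match these bounds up to a polynomial in the top exponent. For chain joins of length at least three, they match up to a constant factor in that exponent.

5. Under ETH, for the queries in item 2, no polynomial-time reduction from vc-causality to causality under tgds with single-atom bodies keeps the tree-width within $2^{o(k)}$. This limits any improvement of the reduction in [2].

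Section 2 fixes notation. Section 3 introduces the problems and the criterion. Section 4 contains the hardness construction, and Section 5 the algorithms. Section 6 derives the dichotomy, and Section 7 applies it to integrity constraints. Section 8 discusses its scope and related work.

## 2. Preliminaries

A *conjunctive query* (CQ) is a rule $\mathcal Q(\bar y)\leftarrow\delta_1,\dots,\delta_\ell$. The variables in $\bar y$ form the set $H$ of *head variables*, and the others are *existential*. The query is *self-join-free* (an sjf-CQ) if no predicate occurs twice. We assume that atoms contain no constants or repeated variables; in an sjf-CQ these can be removed by selections. In set-theoretic expressions, an atom stands for its set of variables.

Two variables are *adjacent* if they are distinct and share an atom. For a set $K$ of variables, $N(K)$ is the set of variables outside $K$ that are adjacent to a member of $K$. A *component* of $\mathcal Q$ is a maximal connected set $C$ of existential variables. Thus $N(C)\subseteq H$.

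An *instance* $D$ is a finite set of tuples. An assignment $m$ of values to variables sends each atom $\delta$ to a tuple $m(\delta)$. It is a *witness* of the answer $m(\bar y)$ in $D$ if all these tuples belong to $D$. The set of answers, or *view*, is $\mathcal Q(D)$.

A *tree decomposition* of $D$ is a tree with a bag of values at each node. The values of each tuple must lie together in some bag, and the bags containing any given value must form a subtree. The *tree-width* is the least possible size of the largest bag, minus one. Throughout, $n=|D|$, and $k\ge2$ bounds the tree-width of the whole instance. The query is fixed, and all hidden constants may depend on it.

ETH states that, for some $\varepsilon>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$ [10]. We use the following published results.

- Deciding whether a $\nu$-vertex graph has a clique of size $\kappa$ is W[1]-hard in $\kappa$. Under ETH, it cannot be done in time $f(\kappa)\nu^{o(\kappa)}$ for any computable $f$ [4].
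- Given an instance of tree-width at most $k$, a tree decomposition of width at most $2k+1$ can be computed in time $2^{O(k)}n^{O(1)}$ [13].

## 3. VC-Causality and its Decision Problems

### 3.1. Causes and side effects

An instance is partitioned into *endogenous* and *exogenous* tuples, $D=D^n\cup D^x$. Let $\bar a\in\mathcal Q(D)$. A set $\Lambda\subseteq D^n$ *eliminates* $\bar a$ if $\bar a\notin\mathcal Q(D\setminus\Lambda)$. Its *side effect* is the number of other answers that are lost.

**Definition 1** [2]. A tuple $\tau\in D^n$ is a *vc-cause* for $\bar a$, with *contingency set* $\Gamma\subseteq D^n$, if
$$\bar a\in\mathcal Q(D\setminus\Gamma)\quad\text{and}\quad \mathcal Q(D\setminus(\Gamma\cup\{\tau\}))=\mathcal Q(D)\setminus\{\bar a\}.$$
Its *vc-responsibility* is $1/(1+|\Gamma|)$ for a smallest such $\Gamma$, and $0$ if there is none. ∎

**Definition 2.** The following problems have $D$ and $\bar a\in\mathcal Q(D)$ in their input.

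(a) $\mathrm{VCEP}(\mathcal Q)$: does $\bar a$ have a vc-cause?

(b) $\mathrm{VCDP}(\mathcal Q)$: is a given tuple a vc-cause for $\bar a$?

(c) $\mathrm{VRDP}(\mathcal Q)$: does the vc-responsibility of a given tuple exceed a given threshold?

(d) $\mathrm{MVSE}(\mathcal Q)$: compute the minimum side effect of a set that eliminates $\bar a$. ∎

As shown in [2], a vc-cause exists iff the minimum side effect is $0$. Indeed, every member of a subset-minimal eliminating set with side effect $0$ is a vc-cause, and the converse is immediate.

**Example 1.** The *chain join* of length $\ell$ is
$$\mathit{Ch}_\ell(x,y)\leftarrow R_1(x,z_1),R_2(z_1,z_2),\dots,R_\ell(z_{\ell-1},y).$$
Up to the order of attributes, $\mathit{Ch}_2$ is the view *Access* used in [2, 3, 12], where users belong to groups and groups may access files. We obtain $\mathit{Ch}_3$ if groups hold roles and roles give access to files. VCEP asks whether one access can be revoked without affecting any other. It is NP-complete for both queries [12]. ∎

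### 3.2. Reducts and opposed pairs

Some deletions can always be simulated by deletions in another relation. The next definition removes the corresponding parts of a query. It is modeled on the GYO reduction of hypergraphs (cf. [1]) and on head domination [12].

**Definition 3.** Consider two rules on sjf-CQs.

- **(R1)** If $\beta\subseteq\delta$ for two different atoms, drop $\beta$.
- **(R2)** Let $K$ be a non-empty connected set of existential variables with $N(K)\subseteq\delta$ for some atom $\delta$, which may itself meet $K$. Replace all atoms that meet $K$ by one atom with a new predicate $F$ and variables $N(K)$.

A query is *irreducible* if neither rule applies. A *reduct* of $\mathcal Q$ is an irreducible query obtained from it by these rules. ∎

Each step decreases the number of atoms plus variables, so reducts exist. Our results hold for any choice of reduct. Head domination says that $N(C)$ is contained in an atom for every component $C$. In that case (R2) can remove all existential variables.

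Call the sets $\mathcal Q(D_0)$, for $D_0\subseteq D$, the *attainable views* of $D$. When all tuples are endogenous, these sets and $\bar a$ determine the minimum side effect.

**Lemma 1.** *Let $\mathcal Q^\circ$ be a reduct of $\mathcal Q$. From an instance for either query one can compute, in polynomial time, an instance for the other with the same attainable views. The tree-width grows by at most a constant.*

**Proof.** It suffices to consider one step, from $\mathcal Q$ to $\mathcal Q'$.

*Rule (R1).* Given $D$ for $\mathcal Q$, obtain $D'$ by discarding the $\delta$-tuples that join with no $\beta$-tuple, and then all $\beta$-tuples. This operation is monotone and preserves the view, so every view attainable from $D$ is attainable from $D'$. Conversely, adding all $\beta$-tuples of $D$ to a subinstance of $D'$ gives a subinstance of $D$ with the same view.

Given an instance for $\mathcal Q'$, add the projections of its $\delta$-tuples as $\beta$-tuples. The operation above leads back to the given instance. Neither translation increases the tree-width.

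*Rule (R2).* Given $D$ for $\mathcal Q$, let $F$ contain the assignments to $N(K)$ that extend both to a match of the atoms meeting $K$ and to a $\delta$-tuple. Obtain $D'$ by putting $F$ in place of the relations of those atoms. This is again monotone and preserves the view. It does not increase the tree-width, since $F$-tuples are projections of $\delta$-tuples.

Conversely, any deletion from $D'$ can be simulated in $D$. Make the same deletions in the common relations, and also delete every $\delta$-tuple whose projection is not a remaining $F$-tuple. The two resulting views coincide.

Given an instance for $\mathcal Q'$, replace each $F$-tuple by a copy of the atoms meeting $K$, with new values for $K$. As $K$ is connected, these copies are the only matches of those atoms. So the operation above leads back to the given instance, up to $F$-tuples that occur in no witness. Each copy needs one new bag of constant size. ∎

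**Definition 4.** Let $x,y$ be distinct, non-adjacent head variables. A *handle of $x$ against $y$* is an existential variable that is adjacent to $x$, is not adjacent to $y$, and occurs in some atom without $x$. The variables $x,y$ form an *opposed pair* if some component contains both a handle of $x$ against $y$ and a handle of $y$ against $x$. ∎

**Example 2** (ex. 1 cont.). Every chain join is irreducible. The query $\mathit{Ch}_2$ has no opposed pair, because $z_1$ is adjacent to both head variables. For $\ell\ge3$, the variables $x,y$ are opposed in $\mathit{Ch}_\ell$, with handles $z_1$ and $z_{\ell-1}$.

It is necessary to reduce first. The query
$$\mathcal Q(x,y)\leftarrow R(x,u,z),\ A(u,z),\ B(z,v),\ S(z,v,y)$$
has an opposed pair, but it reduces to $\mathit{Ch}_2$. ∎

## 4. Opposed Pairs and Delete-Propagation

*In this section all tuples are endogenous.*

### 4.1. An overlap problem

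**Definition 5.** An *overlap instance* of dimension $r\ge2$ consists of *left groups* and *right groups*. The groups are disjoint, non-empty sets of *options*. Each option carries a vector in $\mathbb N^r$, written in unary. A *choice* selects one option from every group. Its *overlap* is the inner product of the sum of the chosen left vectors with the sum of the chosen right vectors. ∎

**Lemma 2.** *There are polynomial-time reductions:*

*(a) from 3-SAT with $\nu$ variables to the existence of a choice with overlap $0$, in dimension $2\nu$;*

*(b) from the existence of a $\kappa$-clique to the existence of a choice with overlap at most a given bound, in dimension $3\kappa(\kappa-1)$.*

**Proof.** (a) Use one coordinate per literal. Each variable has a left group with two options, one per truth value. An option carries the unit vector of the literal that it makes false. Each clause has a right group, whose options carry the unit vectors of its literals. The overlap is $0$ iff every clause selects a true literal.

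(b) Let the vertices be $1,\dots,\nu$. We may assume that $2\le\kappa\le\nu$ and that there is an edge. Put
$$\varphi(t)=\big(t^2+2\nu(\nu-t),\ 2t,\ 1\big),\qquad \chi(t)=\big(1,\ \nu-t,\ t^2\big).$$
For vertices $t,t'$ these vectors are non-negative, and
$$\langle\varphi(t),\chi(t')\rangle=2\nu^2+(t-t')^2.$$

Use a block of three coordinates for each ordered pair $(i,j)$ of distinct indices in $\{1,\dots,\kappa\}$. Left group $i$ has an option for each vertex $t$, with $\varphi(t)$ in all blocks $(i,j)$. For $i<j$, a right group has an option for each ordered pair $(t,t')$ of adjacent vertices, with $\chi(t)$ in block $(i,j)$ and $\chi(t')$ in block $(j,i)$. All other entries are $0$.

The overlap is at least $2\nu^2\kappa(\kappa-1)$. Equality holds iff each right group selects the pair of vertices selected by its two left groups. This is possible iff there is a $\kappa$-clique. ∎

### 4.2. Database instances from overlap instances

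Fix an irreducible sjf-CQ $\mathcal Q$ with an opposed pair $x,y$. Let $u,v$ be the respective handles, in a component $C$, and put $W=C\cup N(C)$. Choose atoms such that
$$x,u\in\gamma_L,\qquad u\in\alpha_L,\ x\notin\alpha_L,\qquad y,v\in\gamma_R,\qquad v\in\alpha_R,\ y\notin\alpha_R.$$
Then $\alpha_L$ and $\alpha_R$ contain neither $x$ nor $y$. No atom contains both $x$ and $y$, so for each atom $\delta$ we can fix $z_\delta\in\{x,y\}\setminus\delta$. Necessarily $z_{\gamma_L}=y$ and $z_{\gamma_R}=x$.

Irreducibility gives two facts about every atom $\delta$.

- **(I1)** Every maximal connected subset $K$ of $C\setminus\delta$ has a neighbor in $N(C)\setminus\delta$. Otherwise $N(K)\subseteq\delta$, and (R2) applies.
- **(I2)** Every variable in $C\cap\delta$ occurs in another atom, since (R2) does not apply to it. Every atom other than $\delta$ that meets $C$ has a variable in $W\setminus\delta$, since (R1) does not apply.

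Now take an overlap instance of dimension $r$. We build a database by listing assignments, each of which contributes its tuples for all atoms. Different variables never share a value. Each variable outside $W$ has one fixed value in all assignments. The answer to be eliminated is a tuple $\bar a$ with one value for each head variable.

**Items.** For a left option $i$, create a set $X_i$ of new values for $x$, called *items*. Each item has an *address* in $\{1,\dots,r\}$. The number of items with a given address is the corresponding entry of the vector of $i$. Create sets $Y_j$ of items for $y$ from the right options in the same way. Put
$$X=\bigcup_i X_i,\qquad Y=\bigcup_j Y_j,\qquad M=|X|\,|Y|+1.$$
Every overlap is smaller than $M$. The suffix $[c,d]$ on an assignment or answer means that the values of $x,y$ are replaced by $c,d$.

**The left half.** Create a *hub value* for each variable in $C\setminus\{u\}$, and a value $u_i$ for each left option $i$. These are the *left values*. Let $m_i$ send the head to $\bar a$, the variable $u$ to $u_i$, and the rest of $C$ to the hub values. We use two kinds of assignments.

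1. The *basic assignments* are $m_i$ and $m_i[c,d]$, for every left option $i$, every $c\in X_i$ and every $d\in Y$.

2. A left *probe* is a pair $(\delta,g)$, where either $\delta=\gamma_L$ and $g$ is a left group, or $\delta\notin\{\alpha_L,\gamma_L\}$ and $g$ consists of one left option. Each probe has its own new values: $M$ for $z_\delta$, and one for every other variable in $W\setminus\delta$. Its assignments are all those that use these values on $W\setminus\delta$ and agree on $\delta$ with some $m_i$, $i\in g$. They produce the $M$ *answers of the probe*.

**The right half** is symmetric. It has its own hub values and probes, values $v_j$, and basic assignments $m_j$ and $m_j[c,d]$ for $c\in X$, $d\in Y_j$. Let $D_1$ be the union of the two halves.

**Shields.** The instance $D_1$ has incidental answers, which must be made harmless. Give the values in $\bar a$ color $0$, and the items color $1$. Give the values of a left or right probe $(\delta,g)$ the color $(L,\delta)$ or $(R,\delta)$, respectively. The *pattern* of an answer is its tuple of colors. The patterns of $\bar a$, of the answers $\bar a[c,d]$, and of the answers of probes are *reserved*.

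A *shield* for a set $S\subseteq\mathcal Q(D_1)$ has one new value for each variable in $C$. Its assignments combine these values with each answer in $S$. We obtain $D$ by adding to $D_1$ a shield for each of the following sets:

- for each non-reserved pattern, the answers in $\mathcal Q(D_1)$ with that pattern;
- for each position in the binary representation of addresses and each $b\in\{0,1\}$, the answers $\bar a[c,d]$ such that the address of $c$ has bit $b$ there and the address of $d$ has bit $1-b$.

There are $O(\log r)$ shields, and $D$ is computable in polynomial time. Shields of the second kind are a bitwise variant of the set-representation technique of [9].

**Example 3** (ex. 1 cont.). For $\mathit{Ch}_3$, let $\bar a=(a,a')$, and let $h$ be the left hub value. Option $i$ contributes the witness $R_1(a,u_i)$, $R_2(u_i,h)$, $R_3(h,a')$, and the tuples $R_1(c,u_i)$ and $R_3(h,d)$.

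The probe of a group $g$ adds $R_2(u_i,v')$ for all $i\in g$, and $R_3(v',y')$ for $M$ values $y'$. To keep the answers $(a,y')$, some $R_1(a,u_i)$ with $i\in g$ must stay. Other probes protect $R_3(h,a')$. Hence $R_2(u_i,h)$ must be deleted, which disconnects $X_i$ from $Y$ in the left half. Incidental answers, such as $(c,a')$, are kept by shields. ∎

### 4.3. Characterization of the side effect

We begin with two observations on witnesses.

**(O1)** If a witness uses a value of a shield for $S$, it uses that shield's values on all of $C$, by connectivity. Each variable of $N(C)$ then has a value that it has in some member of $S$. For a shield of the first kind, the answer therefore has the same non-reserved pattern as $S$. For one of the second kind, the answer belongs to $S$, because $S$ is a Cartesian product. A witness without shield values is a witness in $D_1$: shield tuples for atoms disjoint from $C$ already belong to $D_1$, since $S\subseteq\mathcal Q(D_1)$.

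**(O2)** Consider a witness in $D_1$. If a variable of an atom has a value of a probe $(\delta,g)$, the atom is sent to a tuple of that probe. So all its variables in $W\setminus\delta$ have values of that probe. With (I1), this has two consequences:

- If no head variable has a probe value, then no variable does.
- If all variables in $N(C)\setminus\delta$ have values of one probe $(\delta,g)$, then so do all variables in $W\setminus\delta$. The same holds with the color $(L,\delta)$ or $(R,\delta)$ in place of a single probe.

**Lemma 3.**

*(a) The witnesses of $\bar a$ in $D$ are exactly the assignments $m_i$, for left and right options $i$.*

*(b) For $c\in X_i$ and $d\in Y_j$, the witnesses of $\bar a[c,d]$ in $D_1$ are $m_i[c,d]$ and $m_j[c,d]$. This answer has a witness with shield values iff $c$ and $d$ have different addresses.*

*(c) Every witness in $D$ of an answer of a probe $(\delta,g)$ uses a tuple $m_i(\delta)$ with $i\in g$.*

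**Proof.** By (O1), the witnesses in (a) and (c) lie in $D_1$, and the last statement in (b) holds.

Let $m$ be a witness of $\bar a$ or $\bar a[c,d]$ in $D_1$. By (O2), it uses no probe values. By (I2), if a tuple of a probe $(\delta,g)$ has no probe value and its atom meets $C$, it is some $m_i(\delta)$. Thus $m$ sends all atoms meeting $C$ to tuples of basic assignments. Since $C$ is connected, these tuples come from one half, say the left. Then $m$ agrees on $C$ with some $m_{i'}$. If $m(x)=c$, the tuple $m(\gamma_L)$ shows that $c\in X_{i'}$. This proves (a) and (b).

For (c), let the probe be a left one. By (O2), the witness uses its values on all of $W\setminus\delta$. By (I2), each $w\in C\cap\delta$ shares an atom with a variable in $W\setminus\delta$. So $w$ has the value $m_i(w)$ for some $i\in g$. The other variables of $\delta$ have their values from $\bar a$ or lie outside $W$. Since the $m_i$ differ only at $u$, the claim follows. ∎

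**Proposition 1.** *The minimum side effect for $\bar a$ in $D$ equals the minimum overlap. Moreover, $D$ has tree-width $O(\log r)$.*

**Proof.** *From deletions to choices.* Let $\Lambda$ eliminate $\bar a$. We find a choice whose overlap is at most the side effect of $\Lambda$. We may assume that this side effect is smaller than $M$. Then every probe keeps one of its answers.

By Lemma 3(c), every left group contains an option $i$ with $m_i(\gamma_L)\notin\Lambda$. Choose it. The same lemma gives $m_i(\delta)\notin\Lambda$ for all $\delta\notin\{\alpha_L,\gamma_L\}$. Since $\bar a$ is eliminated, $m_i(\alpha_L)\in\Lambda$. This tuple is used by every $m_i[c,d]$, because $x,y\notin\alpha_L$. Choose right options in the same way.

By Lemma 3(b), the answer $\bar a[c,d]$ is lost whenever $c,d$ are items of chosen options and have the same address. The number of such pairs is the overlap.

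*From choices to deletions.* Given a choice, let $\Lambda$ contain $m_i(\alpha_L)$ for each chosen left option, $m_i(\gamma_L)$ for each other left option, and the corresponding tuples on the right. By Lemma 3(a), it eliminates $\bar a$. Its tuples belong to atoms meeting $C$, and contain no items, probe values or shield values.

All witnesses with shield values therefore survive, and so do all answers with non-reserved patterns. A basic witness $m_i[c,d]$ survives iff $i$ is not chosen. By Lemma 3(b), the number of lost answers of the form $\bar a[c,d]$ is exactly the overlap.

It remains to show that every answer with the pattern of a probe survives. Such an answer may mix values of several probes of the same color, say $(L,\delta)$. Let $m$ be a witness of it. By (O1) and (O2), $m$ lies in $D_1$ and has values of color $(L,\delta)$ on $W\setminus\delta$. By (I2), it has left values on $C\cap\delta$, and its only tuple that can be in $\Lambda$ is $m(\delta)$.

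Suppose $m(\delta)\in\Lambda$. As $\delta\neq\alpha_L$, we have $\delta=\gamma_L$ and $m(\delta)=m_i(\gamma_L)$, for an unchosen option $i$ in some group $g$. Every other atom containing $u$ is sent to a tuple that contains $u_i$ and a value of color $(L,\gamma_L)$. That tuple belongs to the probe $(\gamma_L,g)$.

Now replace $u_i$ by $u_{i'}$, where $i'$ is the chosen option of $g$. These tuples become other tuples of the same probe, still with probe values. The tuple $m(\delta)$ becomes $m_{i'}(\gamma_L)\notin\Lambda$. We obtain a surviving witness of the same answer.

*Tree-width.* Call two values adjacent if they share a tuple. We remove values in three rounds.

First remove the values of $\bar a$, the fixed values outside $W$, the hub values and the shield values. These are $O(\log r)$ values. Shields create no new adjacencies among the rest, because they are built from answers in $\mathcal Q(D_1)$. An item in $X_i$ is now adjacent only to $u_i$, since $x$ is adjacent to neither $y$ nor $v$. Items in $Y_j$ are symmetric. So every remaining connected part belongs to one group.

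Next, for a left group $g$, remove the values of the probe $(\gamma_L,g)$ other than its $M$ values for $y$. Those $M$ values become isolated, since $y$ is not adjacent to $u$. Every other remaining part belongs to one option $i$.

Finally, remove $u_i$ and, from each remaining probe $(\delta,\{i\})$, the values other than those for $z_\delta$. Only isolated values are left. Right groups are treated symmetrically.

The last two rounds remove $O(1)$ values per group and per option. Form a tree whose levels are the first round, the groups, the options and the isolated values. Put into each bag the values of its node and of all its ancestors. This is a tree decomposition of width $O(\log r)$. ∎

## 5. VC-Causality and Tree Decompositions

*In this section exogenous tuples are allowed, and $\mathcal Q$ need not be irreducible.*

### 5.1. Background on decompositions

We use a branch decomposition [17], and the usual method of summarizing a subinstance at its boundary (cf. [5]). Assume $n\ge3$, and compute a tree decomposition of width $O(k)$. Attach each tuple as a new leaf to a bag containing its values. Remove branches without tuples, split nodes of degree above three, and suppress nodes of degree two. The result is a tree $T$ whose leaves are the tuples and whose internal nodes have degree three.

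For a directed edge $e$ of $T$, let $D_e$ be the set of tuples on the side of its tail. The *boundary* $B_e$ consists of the values of $\bar a$ and the values that occur in both $D_e$ and $D\setminus D_e$. Thus $|B_e|=O(k)$. The other values of $D_e$ form the *interior* $I_e$. Every tuple with a value in $I_e$ belongs to $D_e$.

An *$e$-piece* of an assignment is a maximal connected set of variables with values in $I_e$. If $P$ is an $e$-piece of a witness, that witness sends $N(P)$ into $B_e$.

**Definition 6.** A *port* at $e$ is a pair $(P,\sigma)$, where $P$ is a non-empty connected set of variables and $\sigma:N(P)\to B_e$. A *match* of it in $D'\subseteq D$ extends $\sigma$ to $P$, with values in $I_e$, and sends all atoms meeting $P$ into $D'$.

(a) The *profile* of $D'$ at $e$ lists the tuples of $D'\cap D_e$ whose values all lie in $B_e$. It also lists the ports with $P\cap H=\emptyset$ that have a match in $D'$.

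(b) Let $\eta$ be a partial map from $H$ to $I_e$. Its *type* in $D'$ at $e$ lists $\operatorname{dom}\eta$, and the ports with $\emptyset\ne P\cap H\subseteq\operatorname{dom}\eta$ that have a match in $D'$ agreeing with $\eta$ on $P\cap H$. ∎

A profile has $k^{O(1)}$ bits. Suppose $e$ leaves an internal node, and $e_1,e_2$ are the other two edges, directed into that node. Then $I_e$ is the disjoint union of $I_{e_1}$, $I_{e_2}$ and a set $J_e\subseteq B_{e_1}\cap B_{e_2}$. Accordingly, $\eta$ splits into $\eta_1,\eta_2,\eta_J$.

**Lemma 4.** *The profile at $e$ is determined by the profiles at $e_1,e_2$. The type of $\eta$ is determined by these profiles, the types of $\eta_1,\eta_2$, and the map $\eta_J$. Both can be computed in time $k^{O(1)}$.*

**Proof.** A match of $(P,\sigma)$ at $e$ divides $P$ into $e_1$-pieces, $e_2$-pieces, and variables with values in $J_e$. Each piece yields a match of a port at $e_1$ or $e_2$. An atom that meets $P$ but no piece is sent to a tuple listed in one of the two profiles.

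Different pieces are non-adjacent, so their matches can be chosen independently. It therefore suffices to try all such divisions of $P$, and all assignments into $J_e$ for the variables outside the pieces. Head variables in $P$ are placed as $\eta$ prescribes. ∎

### 5.2. Queries without opposed pairs

The values of an answer may be far apart in $T$, and a profile says nothing about the interior values taken by head variables. Nevertheless, without opposed pairs, each answer can be checked from the profiles at a single node.

**Proposition 2.** *If an sjf-CQ $\mathcal Q$ has no opposed pair, all four problems in Definition 2 can be solved in time $2^{k^{O(1)}}n^{O(1)}$.*

**Proof.** *Restricting the deletions.* A *part* of $\mathcal Q$ is either the set of atoms meeting one component, or a single atom without existential variables. Parts share only head variables. Hence $\Lambda$ eliminates $\bar a$ iff some part $A$ has no match in $D\setminus\Lambda$ that agrees with $\bar a$.

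Let $\Delta_A$ consist of the endogenous tuples for atoms in $A$ that agree with $\bar a$ on the head variables of their atom. If $\Lambda$ eliminates $\bar a$ through $A$, then so does $\Lambda\cap\Delta_A$, with no larger side effect. We may therefore fix $A$ and a set $\Delta\subseteq\Delta_A$, and optimize over $\Lambda\subseteq\Delta$. For MVSE and VCEP we try every $A$, with $\Delta=\Delta_A$.

*Finding a node for each answer.* Fix $\bar b\in\mathcal Q(D)$. Call a directed edge $e$ *critical* if some witness $m$ of $\bar b$ in $D$ has an $e$-piece $P$ that contains a head variable and meets an atom $\delta$ with $m(\delta)\in\Delta$. This can be tested in polynomial time.

Suppose $e$ is critical. The head variables of $\delta$ have values from $\bar a$, so they lie outside $P$. Take a shortest path $x=w_0,w_1,\dots,w_\ell$ within $P$ from $P\cap H$ to $P\cap\delta$. Then $\ell\ge1$, and $w_1,\dots,w_\ell$ are existential. Thus $u=w_1$ lies in the component belonging to $A$.

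The variable $u$ occurs in an atom without $x$. If $\ell=1$, that atom is $\delta$. Otherwise take any atom containing $w_1,w_2$, which misses $x$ because the path is shortest. In particular, two different atoms meet $P$. So $|D_e|\ge2$, and the tail of $e$ is not a leaf.

Suppose the reverse edge $e'$ were also critical, with corresponding variables $y,v$. No tuple has values in both $I_e$ and $I_{e'}$. Both witnesses produce $\bar b$, so they agree on $x$ and $y$. The first witness then shows that $y$ is adjacent to neither $x$ nor $u$. The second shows that $x$ is not adjacent to $v$. Thus $x,y$ would be an opposed pair.

Now start at an internal node and, as long as some entering edge is critical, move to its tail. This walk never turns back and never reaches a leaf. It ends at an internal node $t(\bar b)$ with no critical entering edge.

*Checking the answer.* Consider pieces with respect to the three edges entering $t(\bar b)$, and the profiles of $D\setminus\Lambda$ at these edges. We claim that $\bar b\in\mathcal Q(D\setminus\Lambda)$ iff some witness $m$ of $\bar b$ in the original instance $D$ satisfies two conditions:

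1. For each piece $P$ without head variables, the port $(P,m|_{N(P)})$ is listed in the corresponding profile.
2. Each atom that meets no piece is sent to a tuple listed in one of the three profiles.

A witness in $D\setminus\Lambda$ satisfies both. Conversely, change $m$ on each piece in condition 1 to a match in $D\setminus\Lambda$. The changes are independent and do not alter the answer. The remaining pieces use no tuple from $\Delta$, since no entering edge is critical. So we obtain a witness in $D\setminus\Lambda$.

*The algorithm.* Label every edge of $T$ with two candidate profiles, one per direction. At a leaf, decide whether its tuple is deleted, which is allowed only for tuples in $\Delta$. This fixes the outgoing profile. At an internal node, require the three equations given by Lemma 4. By induction on $|D_e|$, every choice at the leaves has exactly one consistent labeling, namely its true profiles.

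Charge each node $t$ for the answers $\bar b\ne\bar a$ with $t(\bar b)=t$ that fail the test above. Require that $\bar a$ fails the test at $t(\bar a)$. All constraints and costs are local, and there are $2^{k^{O(1)}}$ labels per edge. Dynamic programming on $T$ finds the minimum side effect within the stated time.

*Causes and responsibility.* If $\Gamma$ is a contingency set for $\tau$, some witness $m$ of $\bar a$ avoids $\Gamma$ and uses $\tau$. Then $\Gamma\cup\{\tau\}$ must eliminate $\bar a$ through the part $A$ containing the atom of $\tau$. So $\Gamma\cap\Delta_A$ is also a contingency set.

Try every witness $m$ of $\bar a$ that uses $\tau$, and let $\Delta$ be $\Delta_A$ without the other tuples of $m$. Run the algorithm with side effects forbidden and with cost $1$ per deleted tuple. Every solution contains $\tau$, and the rest of it is a contingency set. This finds a smallest contingency set, if there is one. ∎

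### 5.3. Arbitrary self-join-free queries

Let $s=s(\mathcal Q)$ be the maximum of $1$ and the numbers $|N(P)|$, over connected sets $P$ that contain a head variable. There are $2^{O(k^s)}$ types at each edge.

**Proposition 3.** *For every sjf-CQ, MVSE can be solved in time $n^{2^{O(k^s)}}$. VCEP, VCDP and VRDP can be solved in time $2^{2^{O(k^s)}}n^{O(1)}$.*

**Proof.** Subdivide an edge of $T$, and give the new node an outgoing root edge $e_0$ with $D_{e_0}=D$. Its boundary consists of the values of $\bar a$. Every candidate answer splits uniquely into a partial map $\eta$ into $I_{e_0}$ and a map into this boundary. Splitting witnesses into pieces, as in Lemma 4, shows that membership in $\mathcal Q(D')$ is determined by the profile, the type of $\eta$, and the second map.

For MVSE, the state of $D'$ at $e$ is its profile together with the number of partial maps of each type. There are $n^{2^{O(k^s)}}$ states. By Lemma 4, the state at $e$ is computable from those at $e_1,e_2$, by summing products of counts over all types and maps $\eta_J$ with disjoint domains. Compute all attainable states from the leaves upward. A root state determines $|\mathcal Q(D')|$ and whether $\bar a\in\mathcal Q(D')$.

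For the other problems, replace the counts by the set of pairs
$$(\text{type of }\eta\text{ in }D,\ \ \text{type of }\eta\text{ in }D').$$
There are $2^{2^{O(k^s)}}$ such states. They also compose by Lemma 4, and a root state determines whether $\mathcal Q(D')=\mathcal Q(D)\setminus\{\bar a\}$. For VCDP and VRDP, try every witness of $\bar a$ through $\tau$, and forbid the deletion of its other tuples. Record with each state the fewest deletions that attain it. ∎

## 6. Complexity of VC-Causality

We can now state the dichotomy. W[1]-hardness of MVSE refers to comparing the optimum with a given threshold.

**Theorem 1.** *Let $\mathcal Q$ be an sjf-CQ and $\mathcal Q^\circ$ any reduct of it. Consider instances in which all tuples are endogenous.*

*(a) If $\mathcal Q^\circ$ has no opposed pair, $\mathrm{VCEP}(\mathcal Q)$ and $\mathrm{MVSE}(\mathcal Q)$ can be solved in time $2^{k^{O(1)}}n^{O(1)}$.*

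*(b) If $\mathcal Q^\circ$ has an opposed pair, $\mathrm{VCEP}(\mathcal Q)$ is NP-hard on instances of tree-width $O(\log n)$, and $\mathrm{MVSE}(\mathcal Q)$ is W[1]-hard in $k$. Under ETH, there is $\varepsilon>0$ such that:*

- *$\mathrm{VCEP}(\mathcal Q)$ cannot be solved in time $2^{2^{\varepsilon k}}n^{O(1)}$;*
- *$\mathrm{MVSE}(\mathcal Q)$ cannot be solved in time $f(k)\,n^{O(2^{\varepsilon k})}$, for any computable $f$.*

**Proof.** Part (a) follows from Lemma 1 and Proposition 2 applied to $\mathcal Q^\circ$.

For (b), apply Proposition 1 to $\mathcal Q^\circ$, and translate the instance to one for $\mathcal Q$ by Lemma 1. With Lemma 2(a), this reduces 3-SAT with $\nu\ge2$ variables to $\mathrm{VCEP}(\mathcal Q)$, with $n\ge\nu$ and $k\le c_0\log_2\nu$. With Lemma 2(b), it reduces the $\kappa$-clique problem to $\mathrm{MVSE}(\mathcal Q)$, with $k\le c_0\log_2\kappa$. Both reductions take polynomial time, and $c_0$ depends only on $\mathcal Q$. This proves the two hardness statements.

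Take $\varepsilon=1/(2c_0)$. The first excluded algorithm would solve 3-SAT in time $2^{\sqrt\nu}\nu^{O(1)}$. The second would solve the $\kappa$-clique problem in time $f'(\kappa)\nu^{O(\sqrt\kappa)}$, for a computable $f'$. Both contradict ETH. ∎

**Corollary 1.** *In case (b), the ETH lower bound for VCEP also holds for VCDP and VRDP. Hence, under ETH, an irreducible sjf-CQ admits a $2^{k^{O(1)}}n^{O(1)}$ algorithm for any one of the four problems iff it has no opposed pair. This holds with or without exogenous tuples.*

**Proof.** As observed in [2], VCEP is solved by at most $n$ calls to VCDP on the same instance. VCDP is VRDP with threshold $0$. The upper bounds are given by Proposition 2. ∎

**Example 4** (ex. 1 and 2 cont.). In a chain join, a connected set containing a head variable is a prefix or a suffix of the chain. So $s(\mathit{Ch}_\ell)=1$. Theorem 1 and Proposition 3 give the following running times, where the $\Theta$-bounds are optimal under ETH.

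| Query | Existence of a vc-cause | Minimum side effect |
|---|---|---|
| $\mathit{Ch}_1$ | $n^{O(1)}$ | $n^{O(1)}$ |
| $\mathit{Ch}_2$ | $2^{k^{O(1)}}n^{O(1)}$ | $2^{k^{O(1)}}n^{O(1)}$ |
| $\mathit{Ch}_\ell$, $\ell\ge3$ | $2^{2^{\Theta(k)}}n^{O(1)}$ | $n^{2^{\Theta(k)}}$ |

Adding roles to the *Access* view thus costs a full exponential. ∎

The degree of the polynomial in Proposition 3 must depend on the query.

**Proposition 4.** *Assume ETH. For every $p\ge1$, there is a three-atom sjf-CQ for which both running-time lower bounds of Theorem 1(b) hold with $k^p$ in place of $k$.*

**Proof.** Take $\mathcal Q(x,y)\leftarrow R_1(x,\bar u),R_2(\bar u,\bar v),R_3(\bar v,y)$, where $\bar u,\bar v$ have length $p$. Start from the instance of Section 4 for $\mathit{Ch}_3$, and rename the values of its existential variables injectively as $p$-tuples. For the $O(\log r)$ shield values, use tuples over $O((\log r)^{1/p})$ new values. For any other value $w$, use $(w,\dots,w)$.

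Tuples and witnesses correspond one-to-one. The first round in the tree-width argument now removes only $O((\log r)^{1/p})$ values, and the other rounds are unchanged. So $k^p=O(\log r)$, and the proof of Theorem 1(b) applies. ∎

## 7. VC-Causality and Integrity Constraints

Let $D$ satisfy a set $\Sigma$ of constraints. Following [2], a tuple $\tau\in D^n$ is a *cause for $\bar a$ under $\Sigma$* if, for some $\Gamma\subseteq D^n$, both $D\setminus\Gamma$ and $D\setminus(\Gamma\cup\{\tau\})$ satisfy $\Sigma$, and $\bar a$ is an answer in the first but not in the second.

The reduction in [2, sec. 7] stores the other answers in a new relation $V$, and imposes the tgd $\forall\bar y\,(V(\bar y)\to\mathcal Q(\bar y))$. This tgd is *linear*: its body is a single atom, and its head is an existentially quantified conjunction of atoms. Inclusion dependencies are also linear. Storing the view may increase the tree-width, and we show that a different encoding cannot avoid this.

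**Proposition 5.** *For a fixed CQ $\mathcal Q'$ and a fixed finite set $\Sigma$ of linear tgds, all without constants, causality under $\Sigma$ can be decided in time $2^{k^{O(1)}}n^{O(1)}$.*

**Proof.** Definition 6 and Lemma 4 remain valid with self-joins and repeated variables. Apply them to the variable-disjoint conjunction of the body of $\mathcal Q'$ and the heads of the tgds, treating all variables as existential.

Let $e$ enter the leaf of a tuple $\tau'$. The values of $\tau'$ and of $\bar a$ lie outside $I_e$. Consider a match in $D'$ of one of the conjunctions, with some variables prescribed to take such values. It splits into $e$-pieces without prescribed variables, tuples listed in the profile at $e$, and possibly $\tau'$. So this profile, together with whether $\tau'\in D'$, determines whether a match exists. In particular, it determines whether $\tau'$ violates a tgd in $D'$, and whether $\bar a\in\mathcal Q'(D')$.

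Use the labeling algorithm of Proposition 2 with two profiles per directed edge, one for $D\setminus\Gamma$ and one for $D\setminus(\Gamma\cup\{\tau\})$. All conditions on a cause are checked at the leaves. ∎

**Corollary 2.** *Assume ETH, and let $\mathcal Q$ be an sjf-CQ with a reduct that has an opposed pair. No polynomial-time reduction from $\mathrm{VCDP}(\mathcal Q)$ to a problem in Proposition 5 maps instances of tree-width $k$ to instances of tree-width $2^{o(k)}$.*

**Proof.** Such a reduction would solve $\mathrm{VCDP}(\mathcal Q)$ in time $2^{2^{o(k)}}n^{O(1)}$, contradicting Corollary 1. ∎

## 8. Discussion and Conclusions

Tree-width makes vc-causality fixed-parameter tractable for every sjf-CQ. Under ETH and with all tuples endogenous, deciding whether a cause exists needs two exponentials exactly when the reduct has an opposed pair. The same criterion determines whether side effects can be minimized in fixed-parameter time, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$. The decomposition in Proposition 1 also bounds path-width and tree-depth by $O(\log r)$, so these stronger restrictions do not avoid the lower bounds.

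### 8.1. Exogenous tuples and self-joins

Lemma 1 moves deletions from one relation to another. This may be impossible with exogenous tuples, and it need not preserve the causal status of an individual tuple. For exogenous tuples, and for VCDP and VRDP, our classification is therefore complete only for irreducible queries. We leave open the remaining cases, queries with self-joins, and the exact degree of the top exponent for a general query.

### 8.2. Related connections

Testing the equality of addresses through a separator of logarithmic size is the central idea of [9]. Protecting tuples by means of additional answers is familiar from hardness proofs for delete-propagation [3, 12]. Our construction combines these ideas uniformly for all irreducible queries with an opposed pair, and Proposition 2 shows that the other irreducible queries are single-exponential.

Tree-width bounds that depend on a fixed pattern were obtained in [6] for hitting forbidden subgraphs, a problem close to minimizing *source* side effects. There the dependence is always $2^{k^{O(1)}}$. View side effects count pairs of values that may be far apart in the decomposition. This is closer to graph problems parameterized by clique-width, where products of counts make Max-Cut W[1]-hard [7], and coloring has an $n^{2^{\Omega(k)}}$ lower bound under ETH [8].
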